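# Intergrams End to End: The Exact Worst-Case Recall of Prefix Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Intergrams (Curtin et al. 2025) searches for the $k$ most frequent $n$-grams by keeping $zk$ prefixes at each shorter length. Its existing analysis treats one pass, assumes Zipf's law at both ends of that pass, and bounds the loss by all of the mass discarded. We prove a guarantee for the whole algorithm that holds on every dataset and does not deteriorate from pass to pass. When the $n$-grams alone are asymptotically Zipfian, with any exponent $a>0$, we show that the guarantee is optimal at every level of recall. For $a>1$, the critical oversampling factor for recall $\rho$ is $\rho(a2^{1/a}-1)/(a-1)$ if $\rho^a\le 1/2$, and $1+(2\rho^a-\rho)/(a-1)$ otherwise. In particular, the threshold for exact recovery is $z=a/(a-1)$. The results cover both occurrence counts and once-per-sequence counts, and the guarantee tolerates sampling noise.

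## 1 Introduction

Anyone who runs Intergrams has to answer one question first: "*how many prefixes must I keep to end up with the $n$-grams I asked for?*" Keeping too many pushes the counters out of the processor cache. Keeping too few loses frequent $n$-grams for good, because a prefix shared by many rare $n$-grams can outrank the prefix of a frequent one.

Theorem 1 of Curtin et al. (2025) gives a first answer. Suppose two consecutive lengths are Zipfian with exponent $a$, the longer one has dictionary $\mathbf D$, and the kept prefixes cover a fraction $\beta'$ of its occurrences. The theorem bounds the recalled share of the top-$k$ mass from below by

$$1-\frac{(|\mathbf D|^{1-a}-a)(1-\beta')-a}{(k+1)^{1-a}-1}.$$

For $a>1$ this expression is negative as printed: the numerator is at most $-a$ and the denominator lies in $(-1,0)$. The idea behind it is sound, namely that no more can be lost than was discarded. On a large dictionary, however, that idea certifies exact recovery only after about $k^{a/(a-1)}$ prefixes are kept.

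We show that about $ak/(a-1)$ prefixes suffice for all passes together, with no assumption on the shorter lengths. Below that threshold we determine the worst-case recall, including its constant, by an upper bound and a matching construction on byte sequences.

## 2 Problem Formalization and Notation

Let $\mathbf S$ consist of $m$ sequences, and let $n\ge4$. The count $c(u)$ of a string $u$ is either its number of occurrences or the number of sequences containing it. Our theorems hold for both rules. List the $n$-grams as $x_1,x_2,\dots$, with counts $c_1\ge c_2\ge\cdots$ and $c_k>0$. The *tail* is $T_k=\sum_{i>k}c_i$.

Intergrams has an integer width $w=zk$. Every 3-gram is a *candidate*. For $j=3,\dots,n-1$, the algorithm keeps the set $P^{(j)}$ of the $w$ candidates of length $j$ with the largest counts (all of them, if there are fewer). Ties are broken arbitrarily. The one-symbol extensions of $P^{(j)}$ are the next candidates.

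An $n$-gram *survives* if it becomes a candidate, and is *lost* otherwise. The output is the $k$ most frequent survivors, with ties broken in the order $x_1,x_2,\dots$. A top-$k$ $n$-gram is therefore returned exactly when it survives. The *recall* is the fraction of $x_1,\dots,x_k$ returned.

Near the end of a sequence, a short string can occur without starting an $n$-gram. Call each suffix of a sequence with length between $3$ and $n-1$ a *stub*. Under once-per-sequence counting, omit stubs that are prefixes of an $n$-gram of the same sequence. The total number of stubs is $b\le(n-3)m$. Finally, write $t_+=\max\{t,0\}$.

## 3 Related Work

Growing frequent patterns one level at a time goes back to Apriori (Agrawal and Srikant 1994), and Berberich and Bedathur (2013) apply it to $n$-grams. These methods prune at a fixed count. That makes them exact, but leaves their memory use dependent on the data. Hash-based methods have their own Zipfian analyses (Raff et al. 2019, 2025), which concern collisions and subsampling. The only recall analysis of Intergrams that we know is that of Curtin et al. (2025), which treats occurrence counts.

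The closest guarantee for another algorithm is due to Berinde et al. (2010). They show that the algorithm of Misra and Gries (1982), with $w$ counters, errs on each count by at most $T_j/(w+1-j)$ for every $j<w$. On Zipfian data with $a>1$, this certifies recall $\min\{1,z(a-1)/a\}$ asymptotically. We borrow their idea of charging errors to the tail, and our condition for full recall has the same form as theirs. Below full recall our guarantee is strictly stronger, and it needs a different argument.

Intergrams is also a beam search. Zhuo et al. (2020) study node scores under which beam search is exact. Wu et al. (2025) give a random model in which scores that are sums over leaves achieve recall at most $1/2+o(1)$. Neither determines the worst-case recall as a function of the width.

Our construction uses two classical devices: largest-first greedy scheduling (Graham 1969), and periodic marking at nested scales, as in Toeplitz sequences (Jacobs and Keane 1969).

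## 4 Warmup: Zipf's Law at Every Length

If the shorter lengths are known to be Zipfian, the Apriori principle already gives a good bound.

**Observation 1.** *Suppose the $i$-th largest $j$-gram count is $C_ji^{-a}$ for $3\le j\le n$. Let $\lambda=\max_{j<n}(C_j/C_n)^{1/a}$. Then $x_i$ survives whenever $i<(w+1)/\lambda$.*

Indeed, a prefix discarded at length $j$ has count at most $C_j(w+1)^{-a}$, and so do its extensions.

In the single-pass model of Curtin et al., only $j=n-1$ enters, so $z=\lambda$ gives exact recovery under their hypotheses. For occurrence counts with $a>1$, long sequences and large dictionaries, $\lambda$ is close to $1$. Those hypotheses thus nearly exclude the real danger, which is that rare $n$-grams pool under common prefixes. From here on we assume nothing about the shorter lengths.

## 5 Theory: End-to-End Filter Recall

We first treat a fixed dataset and then add sampling noise. Proofs are in the appendix. The guarantees use only two properties of the counts.

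**Lemma 1.** *Let $3\le|u|\le n$. Every extension of $u$ has count at most $c(u)$. Moreover, $c(u)$ is at most the total count of the $n$-grams with prefix $u$, plus the number of stubs with prefix $u$.*

To lose an $n$-gram of count $p$, the algorithm must see $w$ rival prefixes of count at least $p$. The difficulty is that the same rare $n$-grams can supply rivals at many lengths. The next theorem limits how much this reuse can achieve. For $1\le r\le k$, define

$$W(r)=r-1+\frac1{c_r}\Big(T_k+b+\sum_{i=r}^k\min\{c_i,\;c_r-c_i\}\Big).\tag{1}$$

**Theorem 1.** *The following hold on every dataset.*

*(1) If some lost $n$-gram has count at least $p>0$, then*

$$wp\le b+\sum_{x\text{ survives}}\min\{c(x),p\}+\sum_{x\text{ lost}}\min\{c(x),(p-c(x))_+\}.\tag{2}$$

*(2) If $w>W(r)$, Intergrams returns at least $r$ of the top-$k$ $n$-grams. In particular, its output is exact if $w>k-1+(T_k+b)/c_k$.*

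*(3) If $w\ge k$, the top-$k$ $n$-grams that are not returned have total count at most $T_w+b$.*

The number of passes enters only through the boundary term $b$. By part (3), all passes together cost the top $k$ no more than one copy of the tail.

We now specialize to power laws. Call a family of datasets with $k\to\infty$ *asymptotically Zipfian with exponent $a$* if:

- $c_{\lceil xk\rceil}/c_k\to x^{-a}$ for every $x>0$;
- $b=o(kc_k)$;
- $T_k/(kc_k)\to1/(a-1)$ in the case $a>1$.

The length $n$ may vary with $k$. This class contains the exact Zipf law whenever $|\mathbf D|/k\to\infty$ and $b=o(kc_k)$. It also allows the very first ranks to deviate from that law. For $0<\rho\le1$, put

$$z^*(\rho)=\begin{cases}\dfrac{a2^{1/a}-1}{a-1}\,\rho & a>1,\ \rho^a\le\frac12,\\[2mm] 1+\dfrac{2\rho^a-\rho}{a-1} & a>1,\ \rho^a>\frac12,\\[2mm] \dfrac{T_k}{kc_k}\,\rho^a & a\le1.\end{cases}\tag{3}$$

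**Theorem 2.** *Fix $a>0$, $\rho\in(0,1]$ and $\varepsilon\in(0,1)$.*

*(1) Suppose $a>1$ and the nonzero counts satisfy $c_i\propto i^{-a}$. If $1\le r\le k$ and $w\ge kz^*(r/k)+b/c_r$, then at least $r$ of the top-$k$ $n$-grams are returned. In particular, the output is exact if*

$$w\ge\frac{a}{a-1}\,k+\frac b{c_k}.$$

*(2) On every asymptotically Zipfian family, $z\ge(1+\varepsilon)z^*(\rho)$ gives recall at least $\rho$ for large $k$.*

*(3) There is an asymptotically Zipfian family over three symbols on which, for large $k$, every $z\le(1-\varepsilon)z^*(\rho)$ gives recall less than $\rho$, however ties are broken. In this family $n=O(\log k)$ if $a>1$, and $n=(\log k)^{O(1)}$ otherwise.*

A constant oversampling factor therefore guarantees positive recall on this class exactly when $a>1$. Table 1 gives some values.

| $a$ | $z=1$ | $z=1.5$ | $z=2$ | Threshold $z$ for exact recovery |
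|---|---|---|---|---|
| 1.5 | 0.362 (0.333) | 0.543 (0.500) | 0.719 (0.667) | 3 |
| 2 | 0.547 (0.500) | 0.809 (0.750) | 1 | 2 |
| 3 | 0.719 (0.667) | 1 | 1 | 1.5 |

*Table 1: Limiting worst-case recall, computed from Eq. (3). Parentheses show what a tail bound of the Misra–Gries form would certify.*

We turn to sampling noise. Overlapping $n$-grams are dependent, so we assume independence only between sequences. In the next statement, rank the $n$-grams by their expected counts $\bar c_1\ge\bar c_2\ge\cdots$. Let $\bar W(r)$ be Eq. (1) with the counts and $b$ replaced by their expectations.

**Theorem 3.** *Suppose the sequences are independent and have length at most $L$, and each contributes at most $h$ to the count of any one $n$-gram. Let $\varepsilon,\delta\in(0,1)$. If*

$$\bar c_k\ge\frac{3h}{\varepsilon^2}\ln\frac{4k}\delta\qquad\text{and}\qquad(1-\varepsilon)w>(1+\varepsilon)\bar W(r)+\frac{L\ln(2/\delta)}{\varepsilon\bar c_r},$$

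*then with probability at least $1-\delta$, at least $r$ of $x_1,\dots,x_k$ survive every filter.*

Once-per-sequence counting has $h=1$. For a Zipf law with $a>1$ and bounded $h$ and $L$, a total of $N=O(k^a\log k)$ observations suffices, whatever the dictionary size. By comparison, the noise term in Theorem 2 of Curtin et al. has order $k\sqrt{\ln|\mathbf D|/N}$. It falls below the probability of $x_k$ only when $N$ reaches order $k^{2a+2}\ln|\mathbf D|$.

## 6 Conclusion

The recall of Intergrams can be bounded from the final $n$-gram counts alone, up to a boundary term. On asymptotically Zipfian data, Eq. (3) is the sharp oversampling factor for each target recall. This is a worst-case statement: datasets with well-behaved prefixes need less, as Observation 1 shows. Where real corpora fall between the two is an empirical question that we have not examined.

## Appendix A: Proofs

### Proof of Lemma 1

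An occurrence of an extension of $u$ gives an occurrence of $u$ at the same position. This proves the first claim under either counting rule.

For the second, every occurrence of $u$ begins an $n$-gram or a suffix of length less than $n$. If that suffix was omitted from the stubs, then $u$ is a prefix of an $n$-gram of the same sequence, so the sequence is still counted. ∎

### Proof of Theorem 1

**(1)** Call the $n$-grams and the stubs *atoms*, treating each of the $b$ stubs as a separate atom of count $1$. An atom $x$ of count $c$ has *mass* $\mu(x)=\min\{c/p,1\}$. Let $X$ be the set of lost $n$-grams of mass greater than $1/2$. Set $\nu(x)=1-\mu(x)$ for $x\in X$, and $\nu(x)=\mu(x)$ for all other atoms.

The right side of Eq. (2) is at least $p\sum_x\nu(x)$. It is therefore enough to show that $\sum_x\nu(x)\ge w$.

For a string $u$, let $\mu[u]$ and $\nu[u]$ be the sums of $\mu$ and $\nu$ over atoms with prefix $u$. Lemma 1 gives $\mu[u]\ge\min\{c(u)/p,1\}$.

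For $x\in X$, let $j(x)$ be the first length at which its prefix is not kept. That prefix was a candidate. Hence $P^{(j(x))}$ has exactly $w$ members, and each member $u$ has $c(u)\ge c(x)$, so $\mu[u]\ge\mu(x)$.

We select some of these lengths. Put $j_0=0$. While some $x\in X$ has $j(x)>j_{t-1}$, choose such an $x$ of largest mass, and set $j_t=j(x)$ and $\theta_t=\mu(x)$. This produces $j_1<\dots<j_s$, with $\theta_1=1$ and every $\theta_t\in(1/2,1]$. Write $P_t=P^{(j_t)}$ and

$$\Phi_t=\sum_{u\in P_t}\big(\nu[u]-\min\{\mu[u],1\}\big).$$

No member of $X$ extends a member of $P_s$, so $\Phi_s\ge0$. Since $\theta_1=1$, we also have $\Phi_1\le\sum_x\nu(x)-w$. It remains to prove that $\Phi_t\ge\Phi_{t+1}$.

Fix $u\in P_t$ and let $\theta=\theta_{t+1}$. Let $v_1,\dots,v_d$ be the members of $P_{t+1}$ that extend $u$. Among the atoms that extend $u$ but no $v_i$, let $y_1,\dots,y_e$ be those in $X$, and let $\sigma$ be the total mass of the rest. We have $\mu[v_i]\ge\theta$. We also have $\mu(y_i)\le\theta$, because $j(y_i)>j_t$. We claim that

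$$\sigma+(2\theta-1)+\sum_{i=1}^e\big(1-\mu(y_i)\big)+\sum_{i=1}^d\big(\min\{\mu[v_i],1\}-(2\theta-1)\big)\ \ge\ \min\{\mu[u],1\}.\tag{4}$$

Every term in the two sums is at least $1-\theta\ge0$. There are four cases.

- If $d+e\ge2$, the left side is at least $2\theta-1+2(1-\theta)=1$.
- If $d=e=0$, it is at least $\sigma=\mu[u]$.
- If $d=1$ and $e=0$, it equals $\sigma+\min\{\mu[v_1],1\}\ge\min\{\mu[u],1\}$.
- If $d=0$ and $e=1$, it equals $\sigma+2\theta-\mu(y_1)\ge\sigma+\mu(y_1)=\mu[u]$.

Since $\nu[u]=\sigma+\sum_i(1-\mu(y_i))+\sum_i\nu[v_i]$, Eq. (4) rearranges to

$$\nu[u]-\min\{\mu[u],1\}\ \ge\ \sum_{i=1}^d\big(\nu[v_i]-\min\{\mu[v_i],1\}\big)+(2\theta-1)(d-1).$$

Sum this over $u\in P_t$. Each member of $P_{t+1}$ extends exactly one member of $P_t$, and both sets have size $w$. The terms $d-1$ therefore sum to zero, which gives $\Phi_t\ge\Phi_{t+1}$.

**(2)** Suppose fewer than $r$ of $x_1,\dots,x_k$ survive. Then at least $k-r+1$ are lost, and one of these has index at most $r$. So Eq. (2) holds with $p=c_r$.

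Losing an $n$-gram of count $c$ lowers its term in Eq. (2) by

$$\psi(c)=\min\{c,p\}-\min\{c,(p-c)_+\}=\min\{(2c-p)_+,p\}.$$

This function is nonnegative and nondecreasing. The reductions among the top $k$ thus total at least $\sum_{i=r}^k\psi(c_i)$. Consequently the terms of $x_1,\dots,x_k$ sum to at most

$$(r-1)c_r+\sum_{i=r}^k\min\{c_i,c_r-c_i\}.\tag{5}$$

The remaining terms sum to at most $T_k+b$. Hence $w\le W(r)$.

**(3)** Let $\Lambda$ be the total count lost among $x_1,\dots,x_w$, and suppose $\Lambda>0$. Apply Eq. (2) with $p$ equal to the largest lost count. Among $x_1,\dots,x_w$, a survivor contributes at most $p$ and a lost $x_i$ contributes at most $p-c_i$. Therefore $wp\le b+wp-\Lambda+T_w$. ∎

### Proof of Theorem 2, parts (1) and (2)

Let $f(x)=\min\{(\rho/x)^a,1-(\rho/x)^a\}$ for $x\ge\rho$. Its two branches meet at $x=2^{1/a}\rho$. For $a>1$, integrating each branch gives

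$$\rho+\frac{\rho^a}{a-1}+\int_\rho^1f(x)\,dx=z^*(\rho).\tag{6}$$

**(1)** Take $\rho=r/k$. Comparison with an integral gives $T_k\le kc_k/(a-1)$. Since $f$ is unimodal with values in $[0,1/2]$, we also have $\sum_{i=r}^kf(i/k)\le k\int_\rho^1f+\frac12$. By Eq. (6),

$$W(r)\le kz^*(\rho)-\tfrac12+b/c_r<w,$$

and Theorem 1(2) applies.

**(2)** Take $r=\lceil\rho k\rceil$. By bounded convergence,

$$\frac{W(r)}k=\rho+(1+o(1))\,\rho^a\frac{T_k}{kc_k}+\int_\rho^1f+o(1).$$

For $a>1$ this tends to $z^*(\rho)$ by Eq. (6). For $a\le1$, we have $\liminf T_k/(kc_k)\ge\int_1^Ax^{-a}dx$ for every $A$, so the tail term diverges and dominates. In both cases $W(r)=(1+o(1))kz^*(\rho)$, and Theorem 1(2) applies. ∎

### Proof of Theorem 2, part (3)

We arrange rare $n$-grams in groups that look alike through short windows. Frequent $n$-grams then leave these groups in batches as the window grows, and each batch is outranked by the groups it leaves behind.

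Let $K\to\infty$, and put $D=\lceil K\ln K\rceil$, $q_i=i^{-a}$ and $\tau=\sum_{K<i\le D}q_i/(Kq_K)$. Implied constants depend only on $a,\rho,\varepsilon$. Intervals below are intervals of integers.

**Step 1: groups.** Choose $\rho'<\rho$ sufficiently close to $\rho$, and set $r=\lfloor\rho'K\rfloor$. Lemma 2, at the end of this appendix, gives a constant $\theta>1$ and disjoint sets $A_1,\dots,A_H\subseteq(r,D]$ such that $H=\Omega(K)$,

$$r+H\ge(1-\varepsilon/2)z^*(\rho)K,\tag{7}$$

and

$$\sum_{y\in A_h,\ y>i}q_y\ge\theta q_i\qquad\text{for all }h\text{ and all }r\le i\le K.\tag{8}$$

For $a\le1$, read $z^*(\rho)$ here as $\tau\rho^a$.

We may assume that the sets partition $(r,D]$ and that each has $O(1)$ members in $(r,K]$. To arrange this, first keep at most the $C=\lceil\theta q_r/q_K\rceil$ largest indices of each $A_h\cap(r,K]$. This preserves Eq. (8), since $C$ such members already weigh at least $\theta q_r$. Then spread the unassigned indices of $(r,K]$ evenly over the sets, and assign those beyond $K$ arbitrarily.

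The *groups* are these $H$ sets and the singletons $\{1\},\dots,\{r\}$.

Cut $(r,K]$ into $O(1)$ intervals, on each of which $q$ varies by a factor of at most $\sqrt\theta$. Split each interval into $O(1)$ nonempty *batches*, each containing at most one member of any group. Number the batches $1,\dots,M$, taking the intervals from left to right. Let $t(i)$ be the batch number of $i\in(r,K]$, and let $t(i)=M+1$ for all other $i$. Every group has a member with $t(i)=M+1$, and the following holds.

> **(∗)** For $1\le t\le M$, the members of any group with $t(i)>t$ have total weight greater than $q_y$, for every $y$ in batch $t$.

For a singleton this follows from $y>r$. For $A_h$, apply Eq. (8) at the right endpoint of the interval containing the batch, which gives weight at least $\sqrt\theta\,q_y$.

**Step 2: sequences.** Let $R=\lceil A(1+\tau)\rceil$, where $A$ is a large constant. For each $i\le D$, form a word $v_i$ over $\{\#,0,1\}$ from blocks numbered $\pi=0,\dots,R^{M+1}-1$. Block $\pi$ is the symbol $\#$ followed by three fixed-width binary fields:

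1. the number $\pi$;
2. the number of the group containing $i$;
3. a *tag*, equal to $i$ if $R^{t(i)}$ divides $\pi$, and to $0$ otherwise.

Blocks have a common length $\ell=O(\log K)$. Set $n=R^{M+1}\ell$ and $k=nK$. We have $\tau=O(1)$ for $a>1$, and $\tau=O(\log K)$ always, so $n$ has the stated size.

For a large integer $Q$, the dataset contains, for each $i$, $\lceil Qq_i\rceil$ copies of the first $Qn+n-1$ symbols of $v_iv_iv_i\cdots$. A *window of $(i,\phi)$* is a substring of this periodic word that starts at phase $\phi\in\mathbb Z_n$. Put $J_t=(R^t+1)\ell$ for $0\le t\le M$, so that $J_M<n$. Windows have three properties.

- A window of length at least $J_0$ contains a full block, so it determines $\phi$ and the group.
- If $t(i)\le M$, a window of length at least $J_{t(i)}$ contains a full block with tag $i$, so it determines $(i,\phi)$.
- A window of length $n$ is a rotation of $v_i$, so it always determines $(i,\phi)$.

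Divide all counts by $Q$ under once-per-sequence counting, or by $Q^2$ under occurrence counting. As $Q\to\infty$, each string $u$ then has a *limit count*. This is at most the sum of $q_i$ over all pairs $(i,\phi)$ having $u$ as a window. It is at least the same sum restricted to any one phase. We take $Q$ so large that every strict inequality between limit counts of strings of length at most $n$ also holds between the actual counts.

Each index $i$ yields exactly $n$ distinct $n$-grams, all of limit count $q_i$. The top $k$ are thus those with $i\le K$. Under once-per-sequence counting $b=0$, and under occurrence counting $b/Q^2\to0$. So if $Q$ grows fast enough with $K$, the family is asymptotically Zipfian and $T_k/(kc_k)\sim\tau$.

**Step 3: classifying the windows.** Call $\phi$ *good* if, for each $0\le t\le M$, the window of length $J_t$ at phase $\phi$ meets no block whose number is divisible by $R^{t+1}$. For one $t$, at most $R^{M-t}(J_t+\ell)\le3n/R$ phases fail this test. At most $\xi n$ phases are therefore bad, where $\xi=3(M+1)/R$.

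The *stage* of a length $j\le J_M$ is the least $t$ with $j\le J_t$. We sort the windows whose length has stage $t$ into three classes.

A *decoy* is a window of some $(i,\phi)$ with $\phi$ good and $t(i)=M+1$. It meets no nonzero tag, and it is shared by all members $i'$ of the group with $t(i')>t$. By (∗), its limit count exceeds $q_K$, and for $t\ge1$ it exceeds $q_y$ for every $y$ in batch $t$. Prefixes of decoys are decoys, and each decoy shorter than $J_M$ has a decoy extension.

An *exposed* window is a non-decoy that arises from some $(i,\phi)$ with $\phi$ good. Necessarily $1\le t(i)\le t$. If $t(i)=t$, no other pair has this window. Indeed, the window determines its phase and group, members of that group with larger $t(\cdot)$ produce the decoy, and members with smaller $t(\cdot)$ are identified by their windows. Its limit count is then $q_i$, which is less than that of every decoy of the same length.

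A *stray* is a window that arises only at bad phases. Distinct windows of the same length come from disjoint sets of pairs. At any one length, the number of strays with limit count at least $q_K$ is therefore at most

$$E:=\xi n\sum_{i\le D}\min\{q_i/q_K,1\}=\xi(1+\tau)k.$$

Choose $A$ so large that $\xi\le\varepsilon/4$ and $(M+1)E<(\rho-\rho')k$.

**Step 4: running the algorithm.** Let $w\le(1-\varepsilon)z^*(\rho)k$. We claim that if $J_0\le j\le J_M$ and $j$ has stage $t$, then

$$P^{(j)}\text{ contains at least }w-(t+1)E\text{ decoys.}\tag{9}$$

A pass that discards no candidate decoy cannot reduce the number of decoys kept, because every kept decoy has a decoy extension. A pass that does discard a candidate decoy keeps exactly $w$ strings, each at least as frequent as that decoy. At most $E$ of these are strays, and none is an exposed window with $t(i)=t$.

In stage $0$ there are no exposed windows. By Eq. (7), there are at least $(1-\xi)n(r+H)>w$ decoys of length $J_0$. One of them is not kept, and its shortest unkept prefix of length at least 3 is a discarded candidate decoy. From that pass through length $J_0$, at least $w-E$ decoys are kept.

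Now let $t\ge1$, and assume Eq. (9) at length $J_{t-1}$. The kept exposed windows with $t(i)<t$ extend distinct non-decoys in $P^{(J_{t-1})}$, since their prefixes of that length already determine $(i,\phi)$. There are at most $tE$ such non-decoys. So any pass in stage $t$ that discards a candidate decoy keeps at least $w-E-tE$ decoys. This proves Eq. (9) by induction.

Finally, each surviving $n$-gram with index $i\in(r,K]$ has its own non-decoy prefix in $P^{(J_M)}$. By Eq. (9), the number of top-$k$ survivors is at most

$$rn+(M+1)E<\rho k.\qquad∎$$

### Proof of Theorem 3

Each $c(x_i)$ is a sum of independent variables in $[0,h]$. The multiplicative Chernoff bound gives

$$\Pr\big(|c(x_i)-\bar c_i|>\varepsilon\bar c_i\big)\le2e^{-\varepsilon^2\bar c_i/(3h)}.$$

With probability at least $1-\delta/2$, no $i\le k$ has such a deviation.

The variable $Y=b+\sum_{i>k}c(x_i)$ is a sum of independent variables in $[0,L]$. By convexity and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$, we have $\mathbb Ee^{\varepsilon Y/L}\le\exp(\varepsilon(1+\varepsilon)\mathbb EY/L)$. Markov's inequality then shows that, with probability at least $1-\delta/2$,

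$$Y\le(1+\varepsilon)\mathbb EY+(L/\varepsilon)\ln(2/\delta).$$

Suppose both events hold and fewer than $r$ of $x_1,\dots,x_k$ survive. Then Eq. (2) applies with $p=(1-\varepsilon)\bar c_r$. For $i\le k$, the term of $x_i$ is at most $(1+\varepsilon)\min\{\bar c_i,\bar c_r\}$ if it survives. It is at most $(1+\varepsilon)\min\{\bar c_i,(\bar c_r-\bar c_i)_+\}$ if it is lost. Bound the sum of these terms as in Eq. (5), and bound the remaining terms by $Y$. We obtain

$$(1-\varepsilon)w\bar c_r\le(1+\varepsilon)\bar c_r\bar W(r)+(L/\varepsilon)\ln(2/\delta),$$

which contradicts the hypothesis. ∎

### A packing lemma

**Lemma 2.** *Fix $a>0$ and $\rho,\eta\in(0,1)$. Let $q_i=i^{-a}$, $r=\lfloor\rho K\rfloor$ and $D=\lceil K\ln K\rceil$. For $a\le1$, evaluate $z^*$ on the counts $q_1,\dots,q_D$ with $k=K$. There is a constant $\theta>1$ such that, for all large $K$, there exist $H\ge(1-\eta)(z^*(\rho)-\rho)K$ disjoint subsets of $(r,D]$ satisfying Eq. (8).*

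*Proof.* **Case $a\le1$.** Let $T=\sum_{K<i\le D}q_i$, so that $T/(Kq_K)\to\infty$. For a fixed integer $B$, the indices in $(BK,D]$ have weight $(1-o(1))T$. Use them to fill sets one at a time, closing each set when its weight reaches $\theta q_r$. Every closed set satisfies Eq. (8) and weighs at most $(\theta+B^{-a})q_r$. Since $T/q_r\sim z^*(\rho)K$, it suffices to take $B$ large and $\theta$ close to $1$.

**Preliminaries for $a>1$.** We may use all indices beyond $r$, including those beyond $D$. The latter have total weight $o(Kq_K)$, so deleting them removes more than $(\theta-1)q_K/2$ from only $o(K)$ sets. We drop those sets and replace $\theta$ by $(1+\theta)/2$.

We will use the following greedy rule. Let $Y$ be an infinite set of indices, let $\sigma\ge0$, and suppose

$$\sum_{y'\in Y,\ y'\ge y}q_{y'}\ge G(1+\sigma)q_y\qquad\text{for all }y\in Y.\tag{10}$$

Take $G$ bins whose total capacity is at most the weight of $Y$, and enlarge one bin to make the two equal. Place the indices of $Y$ in increasing order, each in a bin with the most free space. Just before $y$ is placed, the total free space is the left side of Eq. (10). So $y$ fits, and it leaves at least $\sigma q_y$ free in its bin. The total free space tends to zero. Hence a bin's free space at any time equals the weight it receives afterwards.

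**Case $a>1$ and $\rho^a>1/2$.** Choose $\theta>1$ with $\theta/(1+\theta)<\rho^a$, and let $Y=(K,\infty)$. Create one bin of capacity $\theta q_i$ for each $i\in(r,K]$. Add as many bins of capacity $\theta q_r$ as the weight of $Y$ allows. The number $H'$ of added bins satisfies

$$\frac{H'}K\to\frac{(1+1/\theta)\rho^a-\rho}{a-1}>0.$$

Let $H=K-r+H'$. Every capacity is at least $q_K$, and $Y$ weighs at most $Kq_K/(a-1)$, so $H\le K/(a-1)$. Since $\sum_{y'\ge y}q_{y'}\ge yq_y/(a-1)$, Eq. (10) holds with $G=H$ and $\sigma=0$. Fill the bins greedily, and then add each $i\in(r,K]$ to the bin created for it.

The $H'$ added bins clearly satisfy Eq. (8). For the bin of $i$, consider Eq. (8) at an index $i'$. If $i'\ge i$, the weight beyond $i'$ is at least $\theta q_i\ge\theta q_{i'}$. If $i'<i$, it is at least $(1+\theta)q_K\ge\theta q_r$ for large $K$. Finally, the limit of $H/K$ tends to $z^*(\rho)-\rho$ as $\theta\downarrow1$.

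**Case $a>1$ and $\rho^a\le1/2$.** Choose $1<g<2^{1/a}$. Put $\alpha=g^{-a}>1/2$ and $\theta=\alpha/(1-\alpha)>1$. Let $F(i)=\lfloor gi\rfloor$ and $s=F(r)$. For each $i\in(r,s]$, form the *chain* $\{i,F(i),F^2(i),\dots\}$. For large $K$ each chain is strictly increasing. The chains are disjoint, because $F$ is injective and maps $(r,\infty)$ into $(s,\infty)$.

For any $i\ge r$, a chain's successive members beyond $i$ are at most $gi,g^2i,\dots$. They weigh at least $q_i(\alpha+\alpha^2+\cdots)=\theta q_i$. Thus every chain satisfies Eq. (8).

Let $Y$ consist of the indices beyond $s$ that lie in no chain. We estimate its weight beyond an integer $x\ge s$. All $o(1)$ terms below are uniform in $x$.

A chain's first member $y$ beyond $x$ lies in $(x,gx]$ and in the image of $F$. Since $F^t(y)\ge g^t\big(y-\frac1{g-1}\big)$, the chain's weight from $y$ onward is at most $(1+o(1))q_y/(1-\alpha)$. The part of the image of $F$ in $(x,gx]$ has weight

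$$\frac{1+o(1)}g\int_x^{gx}t^{-a}\,dt=(1+o(1))\frac{1-g\alpha}{g}\cdot\frac{xq_x}{a-1}.$$

All indices beyond $x$ together weigh $(1+o(1))xq_x/(a-1)$. Subtracting the chains, and using $1+\theta=1/(1-\alpha)$, gives

$$\sum_{y\in Y,\ y>x}q_y\ \ge\ (1-o(1))\frac{(g-1)(1+\theta)}{g}\cdot\frac{xq_x}{a-1}\ \ge\ H'(1+\theta)q_x,$$

where $H'=(1-o(1))\,r(g-1)/(a-1)$ is an integer independent of $x$. The last step uses $x\ge s\sim gr$.

Taking $x=y-1$ proves Eq. (10) with $G=H'$ and $\sigma=\theta$. Taking $x=s$ shows that $Y$ weighs at least $H'(1+\theta)\alpha q_r=H'\theta q_r$. We can therefore fill $H'$ bins of capacity $\theta q_r$ greedily.

Fix $i\ge r$, and consider a bin after all indices up to $i$ have been placed. If it is empty, its free space is at least $\theta q_r\ge\theta q_i$. Otherwise its free space is at least $\theta q_y\ge\theta q_i$, where $y\le i$ is its latest member. These bins thus satisfy Eq. (8).

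The chains and bins together number

$$s-r+H'=(1+o(1))\frac{a(g-1)}{a-1}\,\rho K.$$

As $g\uparrow2^{1/a}$, the coefficient of $K$ tends to $z^*(\rho)-\rho$. ∎
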